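# Stochastic Linearization as a Performance Limit for Stable Plants with Saturating Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasilinear Control (QLC) optimizes a stochastically linearized model, so its optimal cost is normally regarded as an approximation of unknown quality. This paper considers stable linear plants with Gaussian inputs and a multivariate saturation whose bounds may be random. The optimal QLC cost under state feedback, with effort measured at the actuator output, is proved to be a lower bound on the true cost of every causal controller. Upper bounds independent of the plant order are then obtained for minimum-variance state feedback with one symmetric actuator and a white input disturbance. With fixed bounds and a passive plant, the true optimum is at most 27 times the QLC optimum. If the phase of the plant's minimum-phase factor stays within $\pm p\pi/2$, enlarging fixed bounds by a factor $O(\sqrt p)$ brings the true optimum within any prescribed percentage of the original QLC optimum, and this order is sharp. For every stable plant in this setting, 70% of the predicted variance reduction is attainable with fixed bounds, and an explicit fraction is attainable with random bounds independent of the disturbance.

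## I. Introduction

A saturating actuator turns the linear quadratic Gaussian problem into a nonlinear one, whose exact solution is out of reach except in very low dimension. Stochastic linearization avoids this difficulty by substituting for the actuator its best affine approximation under a Gaussian law. It was applied to optimal design by Wonham and Cashman [1] and by Gökçek, Kabamba and Meerkov [2], and it underlies Quasilinear Control (QLC) [3]. Brahma and Ossareh [4], [5] extended it to nonlinearities with several inputs, including a saturation with random bounds, and used the extension to optimize a controller.

Such a design ends with a number, the optimal cost $J_{\rm QLC}$ of the linearized model. The designer needs a different number, the least cost $J_{\rm opt}$ achievable on the actual system. Existing studies of accuracy do not compare the two. They treat an isolated nonlinearity or a given loop, for example by simulation [4] or by contraction arguments [6]. Rigorous lower bounds on $J_{\rm opt}$ have come from other methods, such as Bellman inequalities [7], [8] and affine dual variables [9], whose tightness is assessed there on examples.

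In this paper, the two numbers are compared. For a stable plant and any multivariate saturation, optimal QLC design with state feedback is shown to be a convex relaxation of the true problem, so that
$$J_{\rm QLC}\le J_{\rm opt}.$$
Any penalty on effort is placed on the actuator output. Thus a cost that QLC declares unattainable cannot be attained by any nonlinear or time-varying controller.

The opposite inequality is studied for the minimum-variance problem with one symmetric actuator and a measured state. For fixed bounds, a white input disturbance and a stable passive plant of arbitrary order,
$$J_{\rm QLC}\le J_{\rm opt}\le 27\,J_{\rm QLC}.$$
For other stable plants, the gap is bounded in terms of their phase alone. Colored inputs contribute an additional term, and random bounds are covered by a guarantee on the variance reduction. These results concern optimal costs. The controllers that attain the upper bounds are constructed explicitly, and they differ from the usual QLC loop.

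Section II reviews stochastic linearization and defines the two costs. Section III proves the lower bound, and Section IV evaluates it for the bivariate saturation. Section V studies an auxiliary linear problem. Section VI proves the upper bounds and the sharpness of their dependence on phase. An example and conclusions follow in Sections VII and VIII. The appendix establishes an integral inequality used in Section V.

## II. Review of Multivariate Stochastic Linearization

For a random vector $V$, write $\|V\|^2=E|V|^2$. Norms with subscripts refer to time functions and transfer functions.

### A. Open Loop System

Let $\xi$ be a Gaussian vector and let $f(\xi)$ be square integrable. Its stochastic linearization is the least-squares approximation
$$M+N(\xi-E\xi),\qquad M=Ef(\xi),\quad N\operatorname{cov}(\xi)=\operatorname{cov}(f(\xi),\xi). \tag{1}$$
For Lipschitz $f$ and nondegenerate $\xi$, the gain $N$ is the expected Jacobian, as in [4]. Definition (1) also allows jumps in $f$.

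The error in (1) is uncorrelated with every variable that is jointly Gaussian with $\xi$. Indeed, such a variable is an affine function of $\xi$ plus an independent term. This is Bussgang's property [10].

### B. Closed Loop System

Let $W$ be a standard vector Brownian motion on the whole time axis, and let $\mathcal F_t$ be generated by its increments up to time $t$. The plant and the coloring filters are written together as
$$dx=(Ax+Bv+b)\,dt+G\,dW,\qquad y=Cx,\qquad v=f(u,\theta),\qquad \theta=Hx. \tag{2}$$
Throughout, $A$ is Hurwitz and the system is started at $t=-\infty$. The primary actuator input $u$ is chosen by the controller. The secondary input $\theta$ is exogenous, meaning that $He^{At}B\equiv0$.

The actuator is a *multivariate saturation*: $f(u,\theta)$ is the point nearest to $u$ in a nonempty compact convex set $U(\theta)$. It is assumed that $f$ is Borel and $|f(u,\theta)|\le \text{const}\cdot(1+|\theta|)$. The bivariate saturation of [4] has this form, with $U(\theta)=[\alpha-\theta,\beta+\theta]$ for $\theta\ge\max(-\beta,\alpha)$ and $U(\theta)=\{0\}$ otherwise.

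For $\gamma\ge0$, the true optimal cost is
$$J_{\rm opt}=\inf_v\ \liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}E\left(|y|^2+\gamma|v|^2\right)dt, \tag{3}$$
where $v$ ranges over all progressively measurable processes with $v(t)\in U(\theta(t))$. This class covers all causal controllers, since sensor noise and randomization can be included in $W$.

Stationary signals will be represented by their values at time zero. Let $\tau_t$ be the unitary operator that shifts the noise by $t$. A vector $V\in L^2(\mathcal F_0)$ defines the control $v(t)=\tau_tV$, and then
$$x(0)=x^0+\Gamma V,\qquad \Gamma V=\int_0^\infty e^{As}B\,\tau_{-s}V\,ds,$$
where $x^0$ is the uncontrolled state. The admissible vectors form the closed, bounded, convex set
$$\mathcal K=\{V\in L^2(\mathcal F_0):V\in U(\theta(0))\text{ a.s.}\}.$$

Let $\mathcal G$ be the space of causal affine functionals $c+\int_{-\infty}^0 g(s)\,dW(s)$, with $c$ and $g\in L^2$ deterministic. Let $\Pi$ be the orthogonal projection of $L^2(\mathcal F_0)$ onto $\mathcal G$, applied componentwise. It extracts the Wiener chaos terms of orders zero and one, and so commutes with $\Gamma$.

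If $u\in\mathcal G$, Bussgang's property shows that $\Pi f(u,\theta)$ is precisely the stochastic linearization of the actuator. The state and cost predicted by QLC are therefore
$$\hat x=x^0+\Gamma\Pi f(u,\theta),\qquad \|C\hat x\|^2+\gamma\|f(u,\theta)\|^2. \tag{4}$$
Every stable linearized loop with a linear time-invariant controller has this form. Define $J_{\rm QLC}$ as the infimum of the cost in (4) over $u\in\mathcal G$. The penalty in [2], [4] is placed on $u$ rather than on $f(u,\theta)$. The two conventions agree when $\gamma=0$.

## III. Stochastic Linearization as a Lower Bound

For $V\in\mathcal K$, define the convex functionals
$$J(V)=\|C(x^0+\Gamma V)\|^2+\gamma\|V\|^2,\qquad \hat J(V)=\|C(x^0+\Gamma\Pi V)\|^2+\gamma\|V\|^2.$$

**Theorem 1.** *For the system (2),*
$$J_{\rm QLC}=\min_{\mathcal K}\hat J\ \le\ \min_{\mathcal K}J=J_{\rm opt}. \tag{5}$$
*If $\gamma>0$, then $J_{\rm QLC}$ is attained by a static feedback $u=k+K\hat x$ for which every mode of the linearized loop excited by the noise is stable. If $\gamma=0$, it is the infimum over such feedbacks.*

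*Proof.* **Step 1: stationary controls suffice.** Both minima exist because $\mathcal K$ is weakly compact. Clearly $J_{\rm opt}\le\min J$. Given any admissible $v$, put
$$\bar V=\frac1{t_f}\int_0^{t_f}\tau_{-t}v(t)\,dt\in\mathcal K.$$
Moving the interval of integration by $s$ changes this average by $O(s/t_f)$ in norm. Since $e^{As}$ decays exponentially,
$$\frac1{t_f}\int_0^{t_f}\tau_{-t}x(t)\,dt=x^0+\Gamma\bar V+O(1/t_f).$$
By Jensen's inequality, $J(\bar V)$ is at most the average cost of $v$ on $[0,t_f]$ plus $O(1/t_f)$. Hence $J_{\rm opt}=\min J$.

**Step 2: comparison.** The vector $x^0+\Gamma\Pi V$ lies in $\mathcal G$, while $\Gamma(V-\Pi V)$ is orthogonal to $\mathcal G$. Thus
$$J(V)=\hat J(V)+\|C\Gamma(V-\Pi V)\|^2. \tag{6}$$
The cost in (4) equals $\hat J(f(u,\theta))$, so $J_{\rm QLC}\ge\min\hat J$. It remains to show that linear commands lose nothing in the relaxed problem.

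**Step 3: the minimizer is a saturated linear command.** Let $\gamma>0$. Let $V$ be the unique minimizer of $\hat J$, and put $\hat x=x^0+\Gamma\Pi V$. The gradient of $\hat J$ at $V$ is $2\gamma(V-u^0)$, where
$$u^0=-\gamma^{-1}\Pi\Gamma^*C^TC\hat x\in\mathcal G.$$
The optimality condition says that $V$ is the projection of $u^0$ onto $\mathcal K$. This projection acts pointwise, so $V=f(u^0,\theta)$.

**Step 4: the command can be made static.** Let $\hat x$ have mean $\mu$ and covariance $X$, and put $\phi(\hat x)=E[V\mid\hat x]$. Since $\theta=H\hat x$, convexity gives $\phi(\hat x)\in U(H\hat x)$. Let $M+L(\hat x-\mu)$ be the stochastic linearization of $\phi(\hat x)$. Then $LX=\operatorname{cov}(\Pi V,\hat x)$. With $A_L=A+BL$, the stationary moment equations for $\hat x$ read
$$A\mu+BM+b=0,\qquad A_LX+XA_L^T+GG^T=0.$$
The second equation gives $\int_0^t e^{A_Ls}GG^Te^{A_L^Ts}ds\preceq X$ for every $t$. Therefore
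$$x'=\mu+\int_{-\infty}^0e^{-A_Ls}G\,dW(s)$$
is well defined and has covariance $X'\preceq X$. In particular, the excited modes of $A_L$ are stable. The identity
$$e^{A_Lt}=e^{At}+\int_0^te^{A(t-s)}BLe^{A_Ls}ds \tag{7}$$
shows that $Hx'=\theta$.

Take an independent $\zeta\sim\mathcal N(0,X-X')$, and set $V'=E_\zeta\,\phi(x'+\zeta)$. Since $Hx'=H\hat x$, we have $H\zeta=0$. Also $x'+\zeta$ has the law of $\hat x$. Hence $V'\in\mathcal K$ and $\|V'\|\le\|V\|$. Bussgang's property gives $\Pi V'=M+L(x'-\mu)$, and (7) then gives $x^0+\Gamma\Pi V'=x'$. Consequently $\hat J(V')\le\hat J(V)$. By uniqueness, $V'=V$ and $x'=\hat x$, so $V$ is a function of $\hat x$.

The set $\{u:f(u,\theta)=V\}$ is a translate of a normal cone of $U(\theta)$. It is closed, convex and determined by $\hat x$, and it contains $u^0$. It therefore contains $E[u^0\mid\hat x]$, which has the form $k+K\hat x$ by joint Gaussianity.

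Finally, let $\gamma=0$. The feedback constructed for a penalty $\gamma'>0$ has output cost at most $\min\hat J+\gamma'\sup_{\mathcal K}\|V\|^2$. Letting $\gamma'\downarrow0$ finishes the proof. ∎

Theorem 1 does not assert that stochastic linearization underestimates the cost of each particular loop. It asserts that the cost of any actual loop is matched, to arbitrary precision, or bettered by some linearized loop. As in [9], the multiplier of the relaxation is affine in the noise. Steps 3 and 4 identify this relaxation with QLC.

## IV. Application to Bivariate Saturation

The following assumptions hold from now on.

1. The control is scalar, and $\gamma=0$.
2. The saturation is symmetric: $U(\theta)=[-a,a]$, with $a=a(\theta)\ge0$ and $Ea>0$.
3. The noise splits as $W=(W_1,W_2)$. The uncontrolled output has zero mean and depends only on $W_1$, while $\theta$ depends only on $W_2$.

The symmetric bivariate saturation of [4] corresponds to $a=(\beta+\theta)_+$. Let $J_{\rm lin}(\sigma)$ be the least output variance obtainable with a zero-mean causal linear functional of $W_1$ whose standard deviation is at most $\sigma$.

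**Theorem 2.** *Under assumptions 1–3,*
$$J_{\rm opt}\ \ge\ J_{\rm QLC}=J_{\rm lin}\big(\sqrt{2/\pi}\;Ea\big). \tag{8}$$

*Proof.* Let $\Pi_1$ project onto the zero-mean linear functionals of $W_1$. It commutes with $\Gamma$ and fixes $Cx^0$. Hence $\hat J(V)\ge\|C(x^0+\Gamma\Pi_1V)\|^2$. A unit vector $g$ in its range is standard Gaussian and independent of $a$. For $V\in\mathcal K$,
$$E[Vg]\le Ea\,E|g|=\sqrt{2/\pi}\,Ea,$$
so $\|\Pi_1V\|\le\sqrt{2/\pi}\,Ea$. Conversely, for $0\le c\le1$, the admissible vector $V=ca\operatorname{sgn}g$ satisfies $\Pi V=c\sqrt{2/\pi}\,(Ea)\,g$. Theorem 1 now gives (8). ∎

The constant $2/\pi$ is familiar from the limitations of the linearized model [2], [3]. By (8), it also limits the actual system. For comparison, the quadratic relaxation used in [7] keeps only the constraint $Ev^2\le Ea^2$, which gives $J_{\rm lin}(\|a\|)$. The bound (8) reduces the available control variance by the factor $2\kappa/\pi$, where
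$$\kappa=(Ea)^2/Ea^2\le1. \tag{9}$$

## V. Linear Control with a Variance Constraint

### A. White Input Disturbance

Let $P(s)=C(sI-A)^{-1}B\not\equiv0$. The system has a *white input disturbance* if
$$y=P(v+w),$$
where $w=\dot W_1$ is scalar. Unit intensity is only a normalization. Denote $J_{\rm lin}$ for this problem by $J_w$. It depends only on $P$.

The solution is classical [11], and is recalled to fix notation. Write $\langle F\rangle=\frac1{2\pi}\int_{\mathbb R}F\,d\omega$. If $F$ is analytic in the closed right half plane and $F(s)=c/s+O(|s|^{-2})$ with $c$ real, contour integration gives
$$\langle2\operatorname{Re}F(j\omega)\rangle=c. \tag{10}$$

For $\rho>0$, put $h=|P(j\omega)|^2/\rho$. Let $S$ be the stable rational function with stable inverse such that $S(\infty)=1$ and $|S|^2=1/(1+h)$. Set $T=1-S$. Then
$$\|T\|_\infty\le2. \tag{11}$$
The function $hS-T=1/\bar S-1$ is orthogonal to $H_2$. Hence $v=-Tw$ minimizes $\|y\|^2+\rho\|v\|^2$ among linear controls.

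Apply (10) to $T$ and to $-\ln S$, and use $|T|^2=2\operatorname{Re}T-1+|S|^2$. This gives
$$\sigma^2=\|T\|_2^2=\langle\ell\rangle,\qquad J_w(\sigma)=\|PS\|_2^2=\rho\Big\langle\frac h{1+h}\Big\rangle,\qquad \ell=\ln(1+h)-\frac h{1+h}. \tag{12}$$
As $\rho$ increases over $(0,\infty)$, $\sigma$ decreases continuously from $\infty$ to $0$. Differentiating (12) gives $dJ_w/d(\sigma^2)=-\rho$.

### B. Phase of the Plant

Let $P_o$ be the minimum-phase factor of $P$. It is scalar, rational and stable, has no zeros in $\operatorname{Re}s>0$, is positive on $(0,\infty)$, and satisfies $|P_o(j\omega)|=|P(j\omega)|$. Using the continuous argument that vanishes on $(0,\infty)$, define
$$p=\frac2\pi\sup_{\operatorname{Re}s>0}|\arg P_o(s)|,\qquad q=\begin{cases}1,&p=1,\\ \pi p-1,&p>1.\end{cases} \tag{13}$$
Strict properness implies $p\ge1$. A passive (positive real) plant has $p=1$. A product of $r$ positive real factors has $p\le r$, whatever their orders.

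**Theorem 3.** *For all $\sigma>0$ and $\lambda\ge1$,*
$$J_w(\sigma/\lambda)\le\lambda^{2q}J_w(\sigma).$$

*Proof.* It is shown in the appendix that
$$\langle\ln(1+h)\rangle\le(q+1)\Big\langle\frac h{1+h}\Big\rangle. \tag{14}$$
By (12), $-d\ln J_w/d\ln\sigma^2=\rho\sigma^2/J_w\le q$. Integration gives the result. ∎

## VI. Accuracy of the Lower Bound

### A. Fixed Bounds

In this subsection and the next, $a$ is constant, and the costs are written $J_{\rm opt}(a)$ and $J_{\rm QLC}(a)$. For $0<\varepsilon\le1/2$, put
$$\Lambda=q\ln32+\ln(4/\varepsilon),\qquad\lambda=1.75\sqrt\Lambda. \tag{15}$$

The controller below clips a linear command and treats the clipped part as a new input disturbance. A weaker linear controller rejects that disturbance, its own command is clipped in turn, and so on. Related ideas are the sums of saturations in [12], the anti-windup scheme of [13], and the blending of linear controllers in [14]. The analysis here bounds the spectrum of every clipping error uniformly in frequency, which keeps the plant order out of the result.

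Two standard Gaussian inequalities are needed [15]. Suppose that a functional $F$ changes by at most $c\|z\|_2$ when $\dot W$ is replaced by $\dot W+z$, for every $z\in L^2(\mathbb R)$. Then its gradient $\nabla F$ with respect to $z$ exists almost surely, and
$$\Pr(|F-EF|\ge t)\le2e^{-t^2/(2c^2)},\qquad \operatorname{var}F\le E\|\nabla F\|_2^2. \tag{16}$$

The next theorem allows colored references and disturbances, entering anywhere in the plant.

**Theorem 4.** *Let assumptions 1–3 hold with $a$ constant, and put $\sigma=\sqrt{2/\pi}\,a$. Let $\hat y$ be the output under a linear control $\hat v=V_0\dot W_1$, where $V_0$ is stable, rational and strictly proper. Suppose that $\|V_0\|_2\le\sigma$ and $\|V_0\|_\infty\le2\nu$ for some $\nu>0$. Then*
$$\sqrt{J_{\rm opt}(\lambda a)}\le\|\hat y\|+\varepsilon\nu\sqrt{J_w(\sigma/\nu)}. \tag{17}$$

*Proof.* For $k\ge1$, choose $T_k=1-S_k$ from Section V-A with $\|T_k\|_2=32^{-k}\sigma/\nu$. For $k\ge0$, put
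$$a_k=2\sqrt{(k+1)\Lambda}\;16^{-k}\sigma.$$
Let $\operatorname{sat}_c$ denote clipping to $[-c,c]$, and define stationary causal signals by
$$u_0=\hat v,\qquad r_k=\operatorname{sat}_{a_k}(u_k)-u_k,\qquad u_{k+1}=-T_{k+1}r_k.$$
Apply the control $v=\sum_{k=0}^n\operatorname{sat}_{a_k}(u_k)$. Since $\sum_{k\ge0}\sqrt{k+1}\,16^{-k}<1.096$, it satisfies $|v|\le\lambda a$. Moreover $v=\hat v+\sum_{k=1}^nS_kr_{k-1}+r_n$, so that
$$y=\hat y+\sum_{k=1}^nPS_kr_{k-1}+Pr_n. \tag{18}$$

All these signals are odd functionals of the noise, so they have zero mean. Perturb the noise by $z\in L^2$, and denote the resulting changes by $\Delta$. Pointwise, $|\Delta r_k|\le|\Delta u_k|$. Induction using (11), followed by the Cauchy–Schwarz inequality, gives
$$\|\Delta u_k\|_2\le2^{k+1}\nu\|z\|_2,\qquad \sup_t|\Delta u_k(t)|\le16^{-k}\sigma\|z\|_2. \tag{19}$$
The first inequality in (16) therefore yields
$$\Pr(|u_k(t)|\ge a_k)\le2e^{-2(k+1)\Lambda}. \tag{20}$$

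Now let $F=\int\phi(t)r_k(t)\,dt$, where $\phi\in L^1\cap L^2$ is deterministic. By (19), $F$ is Lipschitz in $z$. Also, $\Delta r_k(t)=0$ unless $|u_k(t)|\ge a_k-16^{-k}\sigma\|z\|_2$. Apply the Cauchy–Schwarz inequality on this set of times and let $\|z\|_2\to0$. This gives
$$\|\nabla F\|_2^2\le4^{k+1}\nu^2\int\phi(t)^2\,\mathbf 1_{\{|u_k(t)|\ge a_k\}}\,dt.$$
By the second inequality in (16), together with (20) and $2e^{-\Lambda}=32^{-q}\varepsilon/2$,
$$\|F\|\le\sqrt2\,\nu\,\big(32^{-q}\varepsilon/2\big)^{k+1}\|\phi\|_2. \tag{21}$$

Theorem 3 gives $\|PS_k\|_2\le32^{qk}\sqrt{J_w(\sigma/\nu)}$. Applying (21) to each output component in (18), we obtain
$$\|y\|\le\|\hat y\|+\sqrt2\,\nu\sqrt{J_w(\sigma/\nu)}\sum_{k\ge1}(\varepsilon/2)^k+\|Pr_n\|.$$
Here $\sqrt2\sum_{k\ge1}(\varepsilon/2)^k<0.95\,\varepsilon$, and $\|Pr_n\|\to0$ by (21). Thus a finite $n$ achieves (17). ∎

The last term in (17) cannot be omitted in general. Take $P=1/(s+1)$ and a colored Gaussian input disturbance $d$ with $0<\|d\|\le\sigma$. The linear control $-d$ has zero cost. However, $J_{\rm opt}$ is positive for every finite bound, since it is attained and $y\equiv0$ would force $v=-d$. For a white input disturbance, the two terms in (17) combine.

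**Theorem 5.** *For a stable plant with a white input disturbance and one actuator with fixed symmetric bounds, the minimum variances satisfy*
$$J_{\rm opt}(\lambda a)\le(1+\varepsilon)^2J_{\rm QLC}(a), \tag{22}$$
$$J_{\rm QLC}(a)\le J_{\rm opt}(a)\le(1+\varepsilon)^2\lambda^{2q}J_{\rm QLC}(a), \tag{23}$$
*where $\lambda=O\big(\sqrt{p+\ln(1/\varepsilon)}\big)$ is given by (15). If the plant is passive, then $J_{\rm opt}(a)\le27\,J_{\rm QLC}(a)$.*

*Proof.* By Theorem 2, $J_{\rm QLC}(a)=J_w(\sigma)$. In Theorem 4, take $V_0=-T$ with $\|T\|_2=\sigma$. By (11), $\nu=1$ is allowed, which gives (22). Replacing $a$ by $a/\lambda$ and applying Theorems 1 and 3 gives (23). For $q=1$ and $\varepsilon=0.1$, the constant is $1.21\cdot1.75^2\ln1280<27$. ∎

The constants depend neither on the order of the plant nor on its gain or damping. The controller uses only the measured state and its own past output, since these determine the past of $w$.

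### B. Effect of Plant Phase

The order $\sqrt p$ in (22) cannot be improved.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every even $p\ge2$, the plant $P=(s+1)^{-p}$ with a white input disturbance admits a bound $a$ such that*
$$J_{\rm opt}(c\sqrt p\,a)\ge e^pJ_{\rm QLC}(a).$$
*For this plant, the number defined in (13) is $p$.*

*Proof.* The last assertion is immediate. We first show that $J_{\rm opt}(p)\ge e^{-17p}$.

Write $p=2n$. Let $L_j(t)=\sum_i\binom ji(-t)^i/i!$ be the Laguerre polynomials. The functions $\mathcal L_j=L_je^{-t/2}$ are orthonormal on $[0,\infty)$ and satisfy [16]
$$\mathcal L_j(0)=1,\qquad|\mathcal L_j|\le1,\qquad\mathcal L_j'=-\tfrac12\mathcal L_j-\sum_{i<j}\mathcal L_i.$$
Hence $n^{-1}\sum_{j<n}\mathcal L_j(t)\ge1-nt/2$. The square of this average has the form $\phi=Qe^{-t}$, with $Q$ a polynomial, and
$$\|\phi\|_1=\frac2p,\qquad\|\phi\|_2^2\ge\int_0^{2/n}(1-nt/2)^4dt=\frac4{5p}. \tag{24}$$

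On $[0,\infty)$, put $\psi=(1-d/dt)^p\phi=e^{-t}(2-d/dt)^pQ$. Give a polynomial $\sum c_it^i/i!$ the norm $\sum|c_i|$. Differentiation does not increase this norm, and the norm of $L_jL_k$ is at most
$$\sum_{i,l}\binom ji\binom kl2^{i+l}=3^{j+k}.$$
Thus $Q$ has norm at most $3^p$, and $\|\psi\|_1\le9^p$.

Consider any stationary control with $|v|\le p$, and let $Z=\int_0^\infty\psi y\,dt$. The impulse response of $P$ is $t^{p-1}e^{-t}/(p-1)!$. Interchanging the integrals and integrating by parts $p$ times gives
$$Z=Z_0+\int_0^\infty\phi\,dW_1+\int_0^\infty\phi v\,dt,$$
where $Z_0$ is $\mathcal F_0$-measurable. By (24), the last term has magnitude at most 2. The middle term is Gaussian and independent of $Z_0$. It has magnitude at least 3 and the sign of $Z_0$ (taken as positive if $Z_0=0$) with probability at least
$$\Pr\big(\mathcal N(0,1)\ge\sqrt{45p/4}\big)\ge e^{-12p}.$$
On that event $|Z|\ge1$. Therefore $e^{-12p}\le\|Z\|^2\le81^p\|y\|^2$. By Theorem 1, stationary controls suffice, so $J_{\rm opt}(p)\ge e^{-17p}$.

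For the linear problem, take $\Omega=e^{20}$ and $\rho=\Omega^{-2p}$. Then
$$\langle\ln(1+h)\rangle\le\big\langle\ln\big(1+(\Omega/\omega)^{2p}\big)\big\rangle=\frac{\Omega}{\sin(\pi/(2p))}\le p\Omega.$$
By (12), $J_w(\sqrt{p\Omega})\le p\Omega^{1-2p}\le e^{-19p}$. The result follows with $a=\sqrt{\pi p\Omega/2}$ and $c=\sqrt{2/(\pi\Omega)}$. ∎

The success of stochastic linearization is usually attributed to low-pass filtering by the plant [3]. For the optimal cost, this explanation is insufficient. The plants in Theorem 6 are steep low-pass filters, yet their relative error is unbounded. Passive plants obey a uniform bound, however many sharp resonances they have.

### C. Arbitrary Phase and Random Bounds

If performance is measured by the variance removed, the dependence on phase disappears. Let $J_0=\|P\|_2^2$ be the uncontrolled variance.

**Theorem 7.** *Let assumptions 1–3 hold with a white input disturbance, and let $\kappa$ be given by (9). For every stable plant,*
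$$\max\Big\{\frac\kappa{10},\ 0.7-3.1\Big(\frac1\kappa-1\Big)\Big\}\le\frac{J_0-J_{\rm opt}}{J_0-J_{\rm QLC}}\le1. \tag{25}$$
*In particular, the ratio is at least $0.7$ for fixed bounds.*

*Proof.* The upper bound is Theorem 1. Choose $\rho$ and $T$ in (12) with $\sigma=\sqrt{2/\pi}\,Ea$, and put $g=-Tw/\sigma$. For $0<c\le1$, apply the admissible control
$$v=c\,a\,\chi(g),\qquad\chi(g)=\operatorname{sat}_1(g/1.2).$$
Write $v=\eta\sigma g+r$, where $r$ is uncorrelated with $w$, and write $Er^2=\delta\sigma^2$. Evaluating the Gaussian integrals gives
$$\eta=c\sqrt{\pi/2}\,E[g\chi(g)]=(0.80406\ldots)c,\qquad \eta^2+\delta=\frac{\pi c^2}{2\kappa}E\chi(g)^2=(0.69291\ldots)\frac{c^2}\kappa. \tag{26}$$

Let $b_k$, with $k$ odd, be the coefficients of $\chi$ in the orthonormal Hermite basis. Let $R_g(t)=E[g(t)g(0)]$ and $R_a(t)=E[a(t)a(0)]$. By independence and Mehler's formula, the covariance function of $r$ is
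$$c^2R_g\Big[b_1^2\big(R_a-(Ea)^2\big)+R_a\sum_{k\ge3}b_k^2R_g^{k-1}\Big].$$
The bracket is continuous and positive definite. Hence the spectral density $\Phi_r$ is the convolution of $\delta|T|^2$ with a probability measure. By (11) and (12), $\Phi_r\le4\delta$ and $\langle\Phi_r\rangle=\delta\langle\ell\rangle$.

Put $\bar\ell=h-\ln(1+h)$. Comparing derivatives in $h$ gives $0\le\ell\le\bar\ell$. Furthermore,
$$(h-4)_++\ell\le1.1\,\bar\ell.$$
For $h\le4$ this follows from $\ell\le\bar\ell$. For $h\ge4$, it follows from $2.1\ln(1+h)-0.1h<4.8$, whose left side is largest at $h=20$. Since $h\le(h-4)_++4$,
$$\|Pr\|^2=\rho\langle h\Phi_r\rangle\le4\delta\rho\,\langle(h-4)_++\ell\rangle\le4.4\,\delta\rho\langle\bar\ell\rangle. \tag{27}$$

By (12), $J_0-J_{\rm QLC}=\rho\langle\bar\ell+\ell\rangle$. The quadratic function $\eta\mapsto\|P(1-\eta T)\|_2^2+\rho\eta^2\sigma^2$ equals $J_0$ at $\eta=0$. Its minimum is $J_0-\rho\langle\bar\ell\rangle$, attained at $\eta=1$. As $\|y\|^2=\|P(1-\eta T)\|_2^2+\|Pr\|^2$, inequality (27) gives
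$$J_0-\|y\|^2\ge\rho\big[(2\eta-\eta^2-4.4\delta)\langle\bar\ell\rangle+\eta^2\langle\ell\rangle\big].$$
Because $0\le\langle\ell\rangle\le\langle\bar\ell\rangle$, the ratio in (25) is at least
$$\min\{2\eta-\eta^2-4.4\delta,\ \eta-2.2\delta\}.$$

For $c=\kappa=1$, (26) shows that these two numbers exceed $0.757$ and $0.701$. For $c=1$ and general $\kappa$, each decreases by at most $3.1(1/\kappa-1)$. For $c=\kappa/4$, they exceed $0.21\kappa$ and $0.105\kappa$. This proves (25). ∎

No assumption was made on how quickly the bounds fluctuate. Only their first two moments enter (25).

## VII. Practical Example: First-Order Plant

Let $P=1/(s+\alpha)$ with $\alpha>0$, and take a white input disturbance and a fixed bound $a$. The optimal linear controls are $v=-ky$, with
$$\sigma^2=\frac{k^2}{2(\alpha+k)},\qquad J_w(\sigma)=\frac1{2(\alpha+k)}.$$
The relay $v=-a\operatorname{sgn}y$ minimizes the drift of $|y|$ and is optimal by the comparison argument of [17]. Its stationary density is proportional to $\exp(-\alpha y^2-2a|y|)$. The limits as $\alpha\downarrow0$ are as follows.

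| Quantity | Limit | Fraction of true optimum |
|---|---|---|
| Quadratic relaxation $J_w(a)$ | $1/(4a^2)$ | 50% |
| $J_{\rm QLC}$ | $\pi/(8a^2)$ | 78.5% |
| $J_{\rm opt}$ | $1/(2a^2)$ | 100% |

This plant is passive. Hence the best possible constant for passive plants in Theorem 5 lies between $4/\pi$ and 27.

## VIII. Conclusion

For stable plants with multivariate saturation, the state-feedback optimum obtained by stochastic linearization was shown to be a lower bound for all causal controllers. For minimum-variance control with one symmetric actuator and a white input disturbance, its accuracy was bounded independently of the plant order. With fixed bounds, it is within a universal factor for passive plants, and the worst-case enlargement of the actuator needed to approach it grows as the square root of the plant's phase range. With independent random bounds, an explicit fraction of the predicted variance reduction is attainable. The best constant for passive plants remains open. Poles on the imaginary axis, and order-independent upper bounds for several actuators, have not been treated.

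## Appendix

Inequality (14) is proved separately for the two cases in (13).

**The case $p=1$.** Put $Q=P_o/\sqrt\rho$ and $D=|1+Q(j\omega)|^2$. Since $\operatorname{Re}Q\ge0$, we have $D\ge1+h$. The function $Q/(1+Q)-\ln(1+Q)$ is $O(|s|^{-2})$, so (10) gives
$$\Big\langle1+\frac{h-1}D-\ln D\Big\rangle=0.$$
For fixed $h\ge0$, the integrand is nonincreasing in $D\ge1$. Replacing $D$ by $1+h$ yields $\langle2h/(1+h)-\ln(1+h)\rangle\ge0$, as required.

**The case $p>1$.** On $\operatorname{Re}z>0$, define
$$\Psi(z)=\begin{cases}0,&|z|\le1,\\[2pt] \arctan\dfrac{|z|^2-1}{2\operatorname{Re}z}-\ln|z|,&|z|>1.\end{cases}$$
For $|z|>1$, the arctangent equals $\pi/2-\arg\frac{z+j}{z-j}$, so $\Psi$ is harmonic there. It is continuous across the unit semicircle, and its exterior radial derivative at $e^{j\varphi}$ is $1/\cos\varphi-1\ge0$. Hence $\Psi$ is subharmonic. Also,
$$\Psi(z)\le m(|z|),\qquad m(r)=\frac\pi2\mathbf 1_{\{r\ge1\}}-\ln^+r.$$

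Fix $t>0$. By (13), $Z=(P_o/\sqrt{\rho t})^{1/p}$ maps the right half plane into itself. Thus $\Psi\circ Z$ is subharmonic and bounded above. Its upper limits on the imaginary axis are at most $m(|Z(j\omega)|)$, which is bounded and has compact support. For large real $R$, we have $|Z(R)|<1$, and the Poisson inequality gives
$$0=\pi R\,\Psi(Z(R))\le\int_{\mathbb R}\frac{R^2}{R^2+\omega^2}\,m(|Z(j\omega)|)\,d\omega.$$
Let $R\to\infty$. Since $|Z(j\omega)|^{2p}=h/t$,
$$\langle\ln^+(h/t)\rangle\le\pi p\,\langle\mathbf 1_{\{h\ge t\}}\rangle.$$
Finally, integrate over $t>0$ with weight $(1+t)^{-2}$, using
$$\int_0^h\frac{\ln(h/t)}{(1+t)^2}\,dt=\ln(1+h),\qquad\int_0^h\frac{dt}{(1+t)^2}=\frac h{1+h}.$$
This gives (14) with $q+1=\pi p$. ∎
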